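\documentclass[twoside]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\def\NN{\mathbb N}
\def\BB{\mathbb B}
\def\RR{\mathbb R}
\def\GG{\mathbb G}
\def\XX{\mathbb X}
\def\YY{\mathbb Y}
\def\C{\mathcal C}
\def\Ex{\mathcal{E}_x}
\def\mfc{\mathfrak{C}}
\def\supp{\mathsf{supp}}

\begin{document}
\title{A short proof of the tractability of approximation by general shallow networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, deterministic proof of the main theorem of Mhaskar and Mao on the uniform approximation of functions $x\mapsto\int_{\mathbb Y}G(x,y)d\tau(y)$ on a compact metric space by networks $x\mapsto\sum_{k=1}^Na_kG(x,y_k)$. We obtain the same rate, the same explicit constant and the same bound on the coefficients, without assuming that $\tau$ is admissible. The only tool is Carath\'eodory's theorem on convex hulls. The argument also gives their second main theorem, with an improved exponent.
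\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Smoothness alone does not protect a function of many variables from the curse of dimensionality, but an integral representation often does. Given a kernel $G:\XX\times\YY\to\RR$ and a signed measure $\tau$ on $\YY$, consider
\begin{equation}\label{eq:fdef}
f(x)=\int_\YY G(x,y)d\tau(y),\qquad x\in\XX.
\end{equation}
Replacing $\tau$ by a measure on $N$ points produces a \textbf{$G$-network with $N$ neurons}, $\sum_{k=1}^Na_kG(\circ,y_k)$. Mhaskar \cite{mhaskar2020} showed that for piecewise smooth kernels on compact metric spaces, this can be done with a uniform error that decays faster than $N^{-1/2}$. Mhaskar and Mao \cite{mm} sharpened the result by giving an explicit constant. In their applications this constant is \emph{tractable}; that is, it grows at most polynomially with the dimensions.

The proof in \cite{mm} has three main ingredients. The first is a partition of the support of $\tau$ into sets that are small both in diameter and in measure. It takes two lemmas to construct, and requires $\tau$ to vanish on points and spheres. The second, quoted from \cite{mhaskar2020}, is a probability measure on the space of quadrature formulas for each set, with a prescribed barycenter. The third is Hoeffding's inequality, followed by a union bound.

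Our purpose is to prove the theorem without these three ingredients, using two observations instead.
\begin{itemize}
\item A set of large measure need not be cut. It is enough to write the measure on it as a sum of equal copies.
\item A quadrature formula of the size used in \cite{mm} can be made exact for one more function, of our choice. The errors at all the points of a net are controlled by a single quantity which is affine in each piece of the measure. So the pieces can be discretized one after another without changing that quantity.
\end{itemize}

Section~\ref{sec:related} discusses the origin of these ideas, and Section~\ref{sec:setup} fixes the notation. The theorems are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Two lemmas are proved in Section~\ref{sec:prelim}, and the theorems are deduced from them in Section~\ref{sec:proofs}.

\section{Related Works}\label{sec:related}

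The closest works are \cite{mm} and its predecessor \cite{mhaskar2020}; we know of no other proof of the theorem. Both build on the idea of Bourgain and Lindenstrauss \cite{bl} of using quadrature formulas on small sets. We keep this idea. We also keep from \cite{mm} the use of a net in $\XX$, the separate treatment of the sets near the singularities of the kernel, and the choice of scales.

Giving each set a number of samples proportional to its measure is the standard allocation in stratified sampling. It was used for neural networks by Makovoz \cite{makovoz}, and by Klusowski and Barron \cite{kb} with the same rounding as ours. Siegel and Xu \cite{sx} developed a higher order version for smoothly parameterized dictionaries in spaces of type $2$. For integer powers of the ReLU function, Siegel \cite{siegel} used discrepancy theory to obtain uniform bounds without a logarithmic factor, with constants that depend on the dimension in an unspecified way.

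Lemma~\ref{lem:quad} is a signed form of the classical theorem of Richter \cite{richter} and Tchakaloff \cite{tchakaloff}, with the usual proof. The convexity inequality \eqref{eq:chord} is the one behind the estimates of Hoeffding \cite{hoeffding} and Azuma \cite{azuma}. Making choices one at a time under the control of a potential is the method of Spencer \cite{spencer}, and of the pessimistic estimators of Raghavan \cite{raghavan}. A deterministic compression of quadrature formulas that preserves exactness and controls an error in a Hilbert space was given recently by Neumayer, Sch\"afer and Ullrich \cite{nsu}. Our contribution is to combine the classical ideas in Lemma~\ref{lem:balance}, where the potential becomes one more exactness condition.

\section{Set up}\label{sec:setup}

The definitions in this section are those of \cite{mm}.

\subsection{Metric spaces}
Let $(\XX,\rho_\XX)$ and $(\YY,\rho_\YY)$ be compact metric spaces. We write $\BB(y,\delta)$ for the closed ball in $\YY$ with center $y$ and radius $\delta$. For $A\subset\YY$, let $\BB(A,\delta)=\bigcup_{y\in A}\BB(y,\delta)$, and let $\Delta(A,\delta)$ be the closure of $\YY\setminus\BB(A,\delta)$.

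\begin{definition}
A compact subset $A$ of $\XX$ or $\YY$ is (at most) \textbf{$d$-dimensional} if there is $C\ge1$ such that, for every $\epsilon\in(0,1]$, the set $A$ can be covered by at most $C\epsilon^{-d}$ closed balls of radius $\epsilon$. The least such $C$ is denoted by $\mfc_A$.
\end{definition}

\subsection{Kernels}
Fix finite dimensional subspaces $\Pi_0\subset\Pi_1\subset\cdots$ of $C(\YY)$. For $r>0$, put $\Pi_r=\Pi_{\lfloor r\rfloor}$ and $D_r=\dim\Pi_r$. With $\|\cdot\|_A$ denoting the supremum norm on $A$, we define for $g\in C(\YY)$ and $A\subset\YY$
$$
E_r(A;g)=\inf_{P\in\Pi_r}\|g-P\|_A,\qquad
\|g\|_{A,r}=\sup_{y\in A,\ \epsilon>0}\frac{E_r(A\cap\BB(y,\epsilon);g)}{\epsilon^r}.
$$

\begin{definition}
Let $T\subset\YY$. A kernel $G:\XX\times\YY\to\RR$ belongs to the \textbf{class $\mathcal G(\alpha,r,R,u,T)$} if each $G(x,\circ)$ is continuous, and there are compact sets $\Ex\subset T$, $x\in\XX$, for which the following quantities are finite:
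\begin{gather*}
|G|_{\XX,\alpha}=\sup_{y\in T}\sup_{x\ne z}\frac{|G(x,y)-G(z,y)|}{\rho_\XX(x,z)^\alpha},\qquad
|G|_r=\sup_{x\in\XX}\|G(x,\circ)\|_{\YY,r},\\
|G|_{\Delta,R,u}=\sup_{\delta>0}\sup_{x\in\XX}\delta^u\|G(x,\circ)\|_{\Delta(\Ex,\delta),R}.
\end{gather*}
The largest of the three is denoted by $|G|_{\mathcal G}$.
\end{definition}

\subsection{Measures}
A measure is a finite signed Borel measure on $\YY$. We write $|\tau|$ for the total variation measure of $\tau$, and $|\tau|_{TV}=|\tau|(\YY)$. The support $\supp(\tau)$ is compact, and its complement is a $|\tau|$-null set. In \cite{mm}, $\tau$ is called \emph{admissible} if it has no atoms and vanishes on every sphere.

\section{Main Results}\label{sec:main}

The first theorem is \cite[Theorem~4.1]{mm}, with the hypothesis of admissibility removed.

\begin{theorem}\label{thm:main}
Let $\alpha,u,R,r>0$ and $Q,q,s\in\NN$, with $Q\ge q\ge s$, $R\ge r$ and $q-s+2u>2R-2r$. Put
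$$
a=\frac{2R-2r}{q-s+2u}\in[0,1).
$$
Suppose that $\XX$ is $Q$-dimensional, that $\tau$ is a measure with $q$-dimensional support $T$, that $G\in\mathcal G(\alpha,r,R,u,T)$, and that for some $\Theta_{\tau,G}<\infty$,
\begin{equation}\label{eq:tube}
|\tau|(T\cap\BB(\Ex,t))\le\Theta_{\tau,G}|\tau|_{TV}\,t^{q-s},\qquad x\in\XX,\ t>0.
\end{equation}
Let $f$ be given by \eqref{eq:fdef}. For every integer
\begin{equation}\label{eq:threshold}
N\ge3\mfc_T(D_R+2)\max(1,q-s)^{\frac q{1-a}},
\end{equation}
there are $y_1,\dots,y_N\in T$ and $a_1,\dots,a_N\in\RR$ such that $\sum_{k=1}^N|a_k|\le|\tau|_{TV}$ and
\begin{equation}\label{eq:main}
\left\|f-\sum_{k=1}^Na_kG(\circ,y_k)\right\|_\XX\le c_1|G|_{\mathcal G}|\tau|_{TV}\frac{\sqrt{1+\log N}}{N^{\frac12+\frac{R-ua}q}},
\end{equation}
where
$$
c_1=4e[\mfc_T(3D_R+6)]^{\frac12+\frac{R-ua}q}\left[\left(Q\frac{q+2R-2ua}{2\alpha}+\log\mfc_\XX\right)^{1/2}\mfc_T^{-1/2}(\Theta_{\tau,G}+1)^{1/2}+1\right].
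$$
\end{theorem}

\begin{remark}\label{rem:threshold}
In \cite{mm}, condition \eqref{eq:threshold} is printed with $q-s$ in place of $\max(1,q-s)$. The two agree unless $s=q$, when the printed condition places no restriction on $N$. Example~\ref{ex:threshold} shows that the statement is false if it is read in that way.
\end{remark}

The second theorem contains \cite[Theorem~4.2]{mm}, which has the exponent $\min(\frac12+\frac Rq,1+\frac rq)$ and a larger constant.

\begin{theorem}\label{thm:main2}
Let $\alpha>0$, $R\ge r>0$ and $Q,q\in\NN$. Suppose that $\XX$ is $Q$-dimensional, that $\tau$ is a measure without atoms and with $q$-dimensional support $T$, and that $G\in\mathcal G(\alpha,r,R,0,T)$, where each $\Ex$ has at most one point. Let $f$ be given by \eqref{eq:fdef}. For every integer $N\ge3\mfc_T(D_R+2)$, there are $y_1,\dots,y_N\in T$ and $a_1,\dots,a_N\in\RR$ such that $\sum_{k=1}^N|a_k|\le|\tau|_{TV}$ and
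\begin{equation}\label{eq:main2}
\left\|f-\sum_{k=1}^Na_kG(\circ,y_k)\right\|_\XX\le c_2|G|_{\mathcal G}|\tau|_{TV}\frac{\sqrt{1+\log N}}{N^{\frac12+\frac Rq}},
\end{equation}
where
$$
c_2=4[\mfc_T(3D_R+6)]^{\frac12+\frac Rq}\left[\left(Q\frac{q+2R}{2\alpha}+\log\mfc_\XX\right)^{1/2}\mfc_T^{-1/2}+1\right].
$$
\end{theorem}

\section{Examples}\label{sec:examples}

Applications to ReLU, zonal function and Laplace networks are discussed in \cite[Section~5]{mm}. Here we only illustrate the two differences between Theorem~\ref{thm:main} and the original statement. Neither example is used in the proofs.

\begin{example}
Since $\tau$ may have atoms, Theorem~\ref{thm:main} can be used to prune a given network. Let $\XX=\YY$ be the unit ball of $\RR^q$, let $G(x,y)=e^{-|x-y|}$, and let $\Pi_1$ consist of the constants. For any $\tau\ne0$ we may take $\alpha=r=R=u=1$, $Q=s=q$, $\Ex=T$ and $\Theta_{\tau,G}=1$. Since $\Delta(T,\delta)$ is empty for $\delta\ge2$, we have $|G|_{\mathcal G}\le2$. So a network of any size, with coefficients of $\ell^1$ norm $1$, is within $O(N^{-1/2-1/q}\sqrt{\log N})$ of a network formed from $N$ of its own neurons.\qed
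\end{example}

\begin{example}\label{ex:threshold}
Let $\XX$ consist of two points $x_0,x_1$ at distance $H>1$. On $\YY=[-1,1]$, let $G(x_0,y)=1$, $G(x_1,y)=y$ and $d\tau=y\,dy$, and let $\Pi_2$ consist of the affine functions. Take $Q=q=s=\alpha=u=1$, $r=R=2$, $\Ex=\varnothing$ and $\Theta_{\tau,G}=1$. Then $\tau$ is admissible, $|G|_{\mathcal G}=2/H$, and $c_1$ does not depend on $H$. Since $f(x_0)=0$ and $f(x_1)=2/3$, any single neuron has error at least $1/3$. Thus \eqref{eq:main} fails for $N=1$ and large $H$.

Such a failure requires a large diameter. In general, for $1\le N<3\mfc_T(D_R+2)$, the right side of \eqref{eq:main} is at least $4e|G|_{\mathcal G}|\tau|_{TV}$. Fix $x_0\in\XX$ and let $y_1$ maximize $|G(x_0,\circ)|$ on $T$. Then $f(x_0)=a_1G(x_0,y_1)$ for some $|a_1|\le|\tau|_{TV}$, and this neuron has error at most $2\,\mathsf{diam}(\XX)^\alpha|G|_{\mathcal G}|\tau|_{TV}$. So \eqref{eq:main} holds for these $N$ as well if $\mathsf{diam}(\XX)^\alpha\le2e$.\qed
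\end{example}

\section{Preliminaries for the Proofs}\label{sec:prelim}

We use Carath\'eodory's theorem in the following form \cite[Section~17]{rockafellar}: the convex hull of a compact set $Z\subset\RR^d$ is compact, and each of its points is a convex combination of at most $d+1$ points of $Z$.

\subsection{Quadrature with one more condition}
A measure $\nu$ will be called a \textbf{quadrature for} a measure $\mu\ne0$ if it is supported on at most $D_R+2$ points of $\supp(\mu)$, satisfies $|\nu|_{TV}\le|\mu|_{TV}$, and gives every $P\in\Pi_R$ the same integral as $\mu$ does. Subtracting an arbitrary $P\in\Pi_R$ from the integrand, we see that then
\begin{equation}\label{eq:quaderror}
\left|\int g\,d(\nu-\mu)\right|\le2|\mu|_{TV}E_R(\supp(\mu);g),\qquad g\in C(\YY).
\end{equation}

\begin{lemma}\label{lem:quad}
For every measure $\mu\ne0$ and every $h\in C(\YY)$, there is a quadrature $\nu$ for $\mu$ with $\int h\,d\nu=\int h\,d\mu$.
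\end{lemma}

\begin{proof}
We may assume that $|\mu|_{TV}=1$. Let $\Psi:\YY\to\RR^{D_R+1}$ have as its coordinates a basis of $\Pi_R$ and the function $h$. Since $d\mu/d|\mu|=\pm1$, the vector $\int\Psi\,d\mu$ is an average of points of the compact set $\{\pm\Psi(y):y\in\supp(\mu)\}$, and so lies in its convex hull. Therefore $\int\Psi\,d\mu=\sum_{i=1}^{D_R+2}b_i\Psi(y_i)$ with $y_i\in\supp(\mu)$ and $\sum_i|b_i|\le1$. Let $\nu$ place the mass $b_i$ at $y_i$.
\end{proof}

\subsection{Cancellation of the errors}
When several measures are discretized, the extra condition lets us add the errors \eqref{eq:quaderror} in squares, up to a logarithmic factor.

\begin{lemma}\label{lem:balance}
Let $\tau_1,\dots,\tau_M$ be nonzero measures, $\C\subset\XX$ be a set of $n\ge1$ points, and $V>0$. Put
$$
\beta_j(x)=2|\tau_j|_{TV}E_R(\supp(\tau_j);G(x,\circ)),
$$
and suppose that $\sum_{j=1}^M\beta_j(x)^2\le V$ for all $x\in\C$. Then there are quadratures $\nu_j$ for $\tau_j$ such that
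\begin{equation}\label{eq:balance}
\left|\sum_{j=1}^M\int G(x,y)\,d(\nu_j-\tau_j)(y)\right|\le2\sqrt{V\log n},\qquad x\in\C.
\end{equation}
\end{lemma}

\begin{proof}
If $\C=\{x\}$, apply Lemma~\ref{lem:quad} to each $\tau_j$ with $h=G(x,\circ)$. Now let $n\ge2$ and $\lambda=2\sqrt{(\log n)/V}$. Put $\theta(\beta)=\tanh(\lambda\beta)/\beta$ for $\beta>0$, and $\theta(0)=0$. The convex function $t\mapsto e^{\lambda t}$ lies below its chord on $[-\beta,\beta]$, and $\cosh z\le e^{z^2/2}$. Hence
\begin{equation}\label{eq:chord}
e^{\lambda t-\lambda^2\beta^2/2}\le\frac{e^{\lambda t}}{\cosh(\lambda\beta)}\le1+\theta(\beta)t,\qquad|t|\le\beta.
\end{equation}
For measures $\mu_1,\dots,\mu_M$, define
$$
\Phi(\mu_1,\dots,\mu_M)=\sum_{x\in\C}\ \sum_{\xi=\pm1}\ \prod_{j=1}^M\left(1+\xi\,\theta(\beta_j(x))\int G(x,y)\,d(\mu_j-\tau_j)(y)\right).
$$
When all the arguments except $\mu_j$ are fixed, $\Phi$ has the form $c+\int h\,d\mu_j$, where $h$ is a linear combination of the functions $G(x,\circ)$, $x\in\C$. By Lemma~\ref{lem:quad}, we can therefore replace $\mu_j=\tau_j$ by a quadrature $\nu_j$ without changing the value of $\Phi$. Doing this for $j=1,\dots,M$ in turn, we obtain
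$$
\Phi(\nu_1,\dots,\nu_M)=\Phi(\tau_1,\dots,\tau_M)=2n.
$$
Let $S(x)$ be the sum in \eqref{eq:balance}. By \eqref{eq:quaderror}, its $j$-th term is at most $\beta_j(x)$ in absolute value. So \eqref{eq:chord} applies to every factor in $\Phi(\nu_1,\dots,\nu_M)$, and gives
$$
\sum_{x\in\C}\ \sum_{\xi=\pm1}e^{\lambda\xi S(x)-\lambda^2V/2}\le2n\le n^2.
$$
Thus $|S(x)|\le(2\log n)/\lambda+\lambda V/2=2\sqrt{V\log n}$ for every $x\in\C$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

The construction of the network is the same for both theorems, and is given in Section~\ref{sec:network}. Each theorem then requires one estimate on the kernel.

\subsection{The network}\label{sec:network}
The case $\tau=0$ is trivial. If $|G|_{\mathcal G}=0$, then $G(x,y)$ does not depend on $x$ for $y\in T$, and Lemma~\ref{lem:quad} represents $f$ exactly. By scaling, we may therefore assume that $|G|_{\mathcal G}=|\tau|_{TV}=1$.\footnote{Complex measures are also allowed in \cite{mm}. The real function $f$ is then represented by $\mathrm{Re}\,\tau$ as well. From this point on we use only upper bounds on $|\tau|$, so the proofs apply to $\mathrm{Re}\,\tau$.} Put
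\begin{equation}\label{eq:eps}
\epsilon=\left(\frac{3\mfc_T(D_R+2)}N\right)^{1/q}\in[1/N,1],\qquad m=\mfc_T\epsilon^{-q}=\frac N{3(D_R+2)}.
\end{equation}
Cover $T$ by closed balls $B_1,\dots,B_K$ of radius $\epsilon$, where $K\le m$. The Borel sets $A_k=(T\cap B_k)\setminus\bigcup_{i<k}B_i$ are disjoint and have union $T$. Let $p_k=|\tau|(A_k)$.

\begin{lemma}\label{lem:network}
Suppose that $\sigma,\Lambda>0$ satisfy
\begin{equation}\label{eq:meansquare}
\sum_{k=1}^Kp_kE_R(B_k;G(x,\circ))^2\le\Lambda\epsilon^{2\sigma-q},\qquad x\in\XX.
\end{equation}
Then there is a network $\GG=\sum_{k=1}^Na_kG(\circ,y_k)$, with $y_k\in T$ and $\sum_k|a_k|\le1$, such that
\begin{equation}\label{eq:network}
\|f-\GG\|_\XX\le\left[4\left(\frac{Q\sigma}\alpha+\log\mfc_\XX\right)^{1/2}\mfc_T^{-1/2}\Lambda^{1/2}+2\right]\epsilon^\sigma\sqrt{1+\log N}.
\end{equation}
\end{lemma}

\begin{proof}
For each $k$ with $p_k>0$, write $\tau|_{A_k}$ as the sum of $\lceil mp_k\rceil$ equal measures. This gives $\tau=\tau_1+\dots+\tau_M$ with $M\le m+K\le2m$ and $|\tau_j|_{TV}\le1/m$. The pieces of $\tau|_{A_k}$ are supported in $T\cap B_k$, and their total variations add up to $p_k$. In the notation of Lemma~\ref{lem:balance}, it follows that
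$$
\sum_{j=1}^M\beta_j(x)^2\le\frac4m\sum_{k=1}^Kp_kE_R(B_k;G(x,\circ))^2\le4\mfc_T^{-1}\Lambda\epsilon^{2\sigma}=:V.
$$
Cover $\XX$ by $n\le\mfc_\XX\epsilon^{-Q\sigma/\alpha}$ balls of radius $\epsilon^{\sigma/\alpha}$, and apply Lemma~\ref{lem:balance} to the set $\C$ of their centers. The measure $\nu=\sum_j\nu_j$ is supported on at most $2m(D_R+2)\le N$ points of $T$, and $|\nu|_{TV}\le1$. So $\GG=\int G(\circ,y)d\nu(y)$ has the required form, with some coefficients possibly zero.

On $\C$ we have $|f-\GG|\le2\sqrt{V\log n}$. Since $|G|_{\XX,\alpha}\le1$ and $|\tau-\nu|_{TV}\le2$, the values of $f-\GG$ at two points $x,z$ differ by at most $2\rho_\XX(x,z)^\alpha$. Hence
$$
\|f-\GG\|_\XX\le2\sqrt{V\log n}+2\epsilon^\sigma.
$$
Finally, $\log n\le(Q\sigma/\alpha+\log\mfc_\XX)(1+\log N)$ because $\epsilon\ge1/N$. This gives \eqref{eq:network}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
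Let $\delta=\epsilon^a$. Condition \eqref{eq:threshold} gives $(q-s)\epsilon\le\delta$, so that
$$
(\delta+2\epsilon)^{q-s}\le\delta^{q-s}e^{2(q-s)\epsilon/\delta}\le e^2\delta^{q-s}.
$$
Fix $x\in\XX$. A ball $B_k$ that misses $\BB(\Ex,\delta)$ lies in $\Delta(\Ex,\delta)$, and so $E_R(B_k;G(x,\circ))\le\delta^{-u}\epsilon^R$. Every other $B_k$ lies in $\BB(\Ex,\delta+2\epsilon)$, and satisfies $E_R(B_k;G(x,\circ))\le E_r(B_k;G(x,\circ))\le\epsilon^r$. By \eqref{eq:tube} and the identity $2r+a(q-s)=2R-2ua$,
$$
\sum_{k=1}^Kp_kE_R(B_k;G(x,\circ))^2\le\delta^{-2u}\epsilon^{2R}+e^2\Theta_{\tau,G}\delta^{q-s}\epsilon^{2r}=(1+e^2\Theta_{\tau,G})\epsilon^{2R-2ua}.
$$
Thus \eqref{eq:meansquare} holds with $\sigma=q/2+R-ua>0$ and $\Lambda=e^2(\Theta_{\tau,G}+1)$. Substituting these values and \eqref{eq:eps} into \eqref{eq:network}, we obtain \eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{thm:main2}}
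Fix $x\in\XX$ and $k$, and put $g=G(x,\circ)$. It suffices to show that $E_R(B_k;g)\le\epsilon^R$, since then Lemma~\ref{lem:network} with $\sigma=q/2+R$ and $\Lambda=1$ gives \eqref{eq:main2}.

Since $\tau$ has no atoms, no point of $T$ is isolated in $\YY$. So $\YY\setminus\Ex$ is dense in $\YY$. Given $\eta>\epsilon$, choose $z\notin\Ex$ at distance less than $\eta-\epsilon$ from the center of $B_k$, and put $U=\BB(z,\eta)\setminus\Ex$. The ball $B_k$ lies in the interior of $\BB(z,\eta)$, and hence in the closure of $U$.

If $F\subset U$ is finite, then $F\cup\{z\}\subset\Delta(\Ex,\delta)$ for small $\delta$. Since $u=0$, this gives $E_R(F;g)\le\eta^R$. The space $\Pi_R|_U$ is finite dimensional, so $\|\cdot\|_{F_0}$ is a norm on it for some finite $F_0\subset U$. For finite $F$ with $F_0\subset F\subset U$, the sets $\{P\in\Pi_R|_U:\|g-P\|_F\le\eta^R\}$ are therefore compact and have the finite intersection property. A common element satisfies $|g-P|\le\eta^R$ on $U$. By continuity, $E_R(B_k;g)\le\eta^R$, and we let $\eta\downarrow\epsilon$.\qed

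\end{document}
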